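# On the linearization of hierarchical constraints with multiple paths

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical classifier that assigns an input to a class must assign it to all ancestors of that class. Large margin methods replace this nonconvex requirement on signs by the linear requirement that each parent's decision function dominate its children's. This article determines when the replacement excludes no linear classifier on a bounded convex input domain. Apart from triangles, which we settle separately, it excludes none if and only if the hierarchy has no undirected cycle or the domain is an ellipsoid. In every remaining case the linearly constrained method is inconsistent for a noiseless problem that flat classification solves. On a centrally symmetric domain, the excluded classifiers are recovered by imposing the linear constraints on the domain shrunk by one half, and no larger factor works in all dimensions. Finally, fitting a sample under the exact sign constraints takes polynomial time for hierarchies without cycles, and is NP-hard for every fixed hierarchy with a cycle.

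*Key words:* Characterization of ellipsoids, Consistency, Convex constraints, Directed acyclic graph, NP-hardness

## 1 Introduction

In gene function prediction and document categorization, classes are organized in a directed acyclic graph, and membership in a class entails membership in its ancestors. When each class has its own decision function, this is a condition on the signs of those functions. The condition is nonconvex. Wang, Shen and Pan (2009) therefore built their large margin method on a stronger, linear condition: a parent's function is nowhere smaller than its child's. Their method is designed for hierarchies with multiple paths, and their theory assumes that the linearly constrained class approximates the Bayes rule.

In the literature, ordering the decision functions is a common way of ordering the decisions. Qiao (2015) uses it as a sufficient condition for noncrossing ordinal classification, and turns to integer programming to impose the sign condition itself at the data points. Giunchiglia and Lukasiewicz (2020) obtain ordered outputs by taking maxima over descendants, which leaves the class of linear functions. In noncrossing quantile regression (Bondell, Reich and Wang, 2010) the true functions are ordered by definition. In classification only the signs are given, and each function may be rescaled freely. To our knowledge, it has not been asked whether this freedom suffices to put the functions in order.

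This article answers that question for linear classifiers on every convex body and every hierarchy. For one parent and one child, rescaling suffices by Farkas' lemma, and the argument propagates along a tree. Around a cycle the scale factors must be compatible, and this depends on the shape of the domain. They can always be made compatible on an ellipsoid. On any other convex body except a triangle, every hierarchy with a cycle has a consistent classifier for which they cannot. We then find the sharp amount by which the constrained region must be shrunk to remove the loss. We also show that, unless P = NP, no polynomial-time method handles the exact constraints for any hierarchy with a cycle.

The article has four sections. Section 2 formulates the question and gives an example. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendices.

## 2 Hierarchical constraints

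A hierarchy $H$ is a partial order on the classes $1,\dots,K$, with $j\prec k$ when $k$ is an ancestor of $j$. The root has no decision function and is omitted. The *diagram* of $H$ is the undirected graph joining $j\prec k$ when no class lies strictly between them. A class may have several parents even when the diagram is a forest. We write ${\uparrow}S$ and ${\downarrow}S$ for the classes weakly above and weakly below some member of $S$.

Two small hierarchies with a cycle will be used. The *diamond* is $\{0,1\}^2$ with the componentwise order. The *bowtie* has two children, each lying below the same two parents.

### 2.1 Sign constraints and linear constraints

The domain $\mathcal X\subset\mathbb R^p$ is a convex body, that is, a compact convex set with nonempty interior. A classifier is a vector $\mathbf f=(f_1,\dots,f_K)$ of affine functions, and it assigns $x$ to class $j$ when $f_j(x)>0$. The sign constraints are

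$$f_j(x)>0\ \Longrightarrow\ f_k(x)>0\qquad (j\prec k,\ x\in\mathcal X).\tag{1}$$

When two functions are related in this way, we say that $f_j$ is *nested* in $f_k$. The linear constraints are

$$f_j(x)\le f_k(x)\qquad (j\prec k,\ x\in\mathcal X).\tag{2}$$

These are constraints (1) and (5) of Wang, Shen and Pan (2009).

Two classifiers are *equivalent* if they make the same assignments on the interior of $\mathcal X$. The pair $(H,\mathcal X)$ is *lossless* if every classifier satisfying (1) is equivalent to one satisfying (2).

### 2.2 Rescaling

Call an affine function a *cut* if it takes both positive and negative values on $\mathcal X$. The functions equivalent to a cut are its positive multiples. Any other function is equivalent to a constant $\pm1$, and replacing all such functions by these constants preserves (1). Taking the constants large in absolute value then satisfies every inequality in (2) that involves them. Thus the question is whether the cuts can be rescaled to satisfy (2).

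For a single pair, this is the affine form of Farkas' lemma; see Pólik and Terlaky (2007).

**Lemma 1.** *A cut $g$ is nested in a cut $f$ if and only if $f\ge\lambda g$ on $\mathcal X$ for some $\lambda>0$.*

### 2.3 An example

On the square $[0,3]^2$, consider the diamond $1\prec 2,3\prec4$ and

$$f_1=1-x_1-x_2,\quad f_2=1-x_2,\quad f_3=2-2x_1-x_2,\quad f_4=6-x_1-3x_2 .$$

Constraints (1) hold, because $f_2\ge f_1$, $f_3\ge 2f_1$, $f_4\ge3f_2$ and $f_4\ge 3f_3$.

Suppose that the functions $c_jf_j$, with $c_j>0$, satisfy (2). Two multiples of a function that changes sign on a segment are ordered there only if they coincide. Hence the left edge forces $c_1=c_2$ and $c_3=3c_4$, the right edge forces $c_2=3c_4$, and the bottom edge forces $c_1=2c_3$. One path gives $c_1=3c_4$ and the other gives $c_1=6c_4$. So (2) excludes this classifier.

## 3 Main results

### 3.1 When nothing is lost

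**Theorem 1.** *The pair $(H,\mathcal X)$ is lossless if and only if at least one of the following holds:*

*(a) the diagram of $H$ is a forest;*

*(b) $\mathcal X$ is an ellipsoid;*

*(c) $\mathcal X$ is a triangle, and $H$ is an induced suborder of a finite order whose diagram is a forest.*

In particular, a convex body is lossless for the diamond if and only if it is an ellipsoid, in which case it is lossless for all hierarchies. Case (c) is a real exception. It covers the bowtie, whose diagram becomes a tree when a class is inserted between the children and the parents.

On the unit ball the rescaling does not depend on $H$: divide each cut $w^Tx+b$ by $(\|w\|^2-b^2)^{1/2}$. This is the Lorentz normalization of half-spaces in hyperbolic geometry (Ratcliffe, 2006). Consequently, the second-order cone constraints $b_k-b_j\ge\|w_k-w_j\|$, for $j\prec k$, describe all consistent linear classifiers on the ball up to equivalence.

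The main content of Theorem 1 is the necessity, which assumes neither smoothness nor strict convexity. Its proof rests on an identity among tangent lines, akin to Segre's (1955) lemma of tangents for finite ovals.

### 3.2 Generalization error

Let $GE$ be the expected symmetric difference loss, that is, the average over classes of the misclassification probability. In practice (2) is imposed at finitely many support points, and hence on their convex hull. Predictions are then made by the top-down rule, which assigns a class only if its function and those of all its ancestors are positive.

**Corollary 1.** *Suppose that none of (a)–(c) holds, and let $\mathbf X$ be uniform on $\mathcal X$. There are a classifier $\mathbf f$ satisfying (1) and constants $c,\delta>0$ with the following property. If the labels are generated by $\mathbf f$ without noise, then $GE(\mathbf g)\ge c$ for every classifier $\mathbf g$ that satisfies (2) on a convex set within Hausdorff distance $\delta$ of $\mathcal X$. This holds with or without the top-down rule.*

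The bound applies whatever the sample size $n$, margin loss or tuning parameter. For the same problem, separating each class by its own hyperplane gives expected error $O(p\log n/n)$ (Blumer et al., 1989). Thus correct hierarchical information, when imposed through (2), can turn a consistent method into an inconsistent one. In particular, Assumption A of Wang, Shen and Pan (2009) can fail for a noiseless linear Bayes rule.

The failure does not require decision boundaries that touch, as they do in Section 2.3. By Corollary 1, every classifier close to $\mathbf f$ is also excluded. Adding small positive constants to the $f_j$, increasing fast enough up the hierarchy, makes all the inequalities of Lemma 1 strict. The excluded consistent classifiers therefore contain an open set.

### 3.3 Constraints on a smaller domain

The loss disappears when the support points are kept far enough from the boundary. Write $Z-Z=\{z-z':z,z'\in Z\}$.

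**Theorem 2.** *(a) Let $Z$ be a convex body with $Z+\frac12(Z-Z)\subset\mathcal X$. For every hierarchy, each classifier satisfying (1) on $\mathcal X$ is equivalent on $\mathcal X$ to one satisfying (2) on $Z$.*

*(b) The constant $\frac12$ cannot be lowered. For even $p\ge4$ and $1\le r<2-2/p$, the conclusion fails for $Z=[-1,1]^p$, $\mathcal X=[-r,r]^p$ and a two-level hierarchy with $p$ classes.*

If $\mathcal X=-\mathcal X$, one may take $Z=\frac12\mathcal X$, whatever the dimension and the hierarchy. The constraints remain linear and exclude no consistent classifier. Outside $Z$, consistency of the predictions is supplied by the top-down rule. The rescaling is again explicit: a function that changes sign on $Z$ is divided by

$$N(f)=\Big(\sqrt{\max\nolimits_Z f}+\sqrt{-\min\nolimits_Z f}\,\Big)^2 .\tag{3}$$

### 3.4 Computation

One might hope to replace (2) by another tractable description of (1). For a fixed hierarchy $H$, let $\mathrm{FIT}(H)$ be the following problem. The input is a sample $(x_i,y_i)\in\mathbb Q^p\times\{-1,1\}^K$, with $p$ part of the input, and $\mathcal X$ is the convex hull of the $x_i$ within their affine span. The question is whether some classifier satisfies (1) on $\mathcal X$ and has $y_{ij}f_j(x_i)>0$ for all $i,j$.

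**Theorem 3.** *If the diagram of $H$ is a forest, then $\mathrm{FIT}(H)$ is solvable in polynomial time. For every other $H$ it is NP-hard, even when $\mathcal X$ is a simplex.*

Without (1), the problem consists of $K$ separate linear programs. The hardness comes entirely from the hierarchy, and four classes suffice to produce it.

## 4 Discussion

For linear classifiers on a forest or an ellipsoid, parent-child domination is only a choice of scale. With multiple paths on other domains it is a modeling assumption, which can be false even when the hierarchy is correct. Theorem 2 gives a convex way to avoid that assumption, and Theorem 3 explains why an exact and tractable substitute should not be expected.

Our results concern affine decision functions. For a nonlinear kernel the image of $\mathcal X$ in feature space is generally not convex, and Lemma 1 need not apply. We have also not quantified the effect of rescaling on the margin, or the dependence of the constant in Corollary 1 on the distance from $\mathcal X$ to an ellipsoid.

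## Appendix A: Proofs of Lemma 1, Theorem 1 and Corollary 1

**Proof of Lemma 1.** Sufficiency is clear. If $g$ is nested in $f$, the convex set $\{(g(x),f(x)):x\in\mathcal X\}$ misses the open quadrant $(0,\infty)\times(-\infty,0)$. Separation gives $\alpha,\beta\ge0$, not both zero, with $\beta f\ge\alpha g$ on $\mathcal X$. Both are positive, because $f$ and $g$ are cuts. ∎

**Proof of Theorem 1, sufficiency.**

(a) The edges joining two cuts form a forest. Traverse each of its components, and rescale each new cut against its already treated neighbor by Lemma 1. Then (2) holds along all edges, and hence for all comparable pairs.

(b) By affine invariance, let $\mathcal X$ be the unit ball. For $f=w^Tx+b$ put $Q(f)=\|w\|^2-b^2$. Then $Q(f)>0$ exactly when $f$ is a cut. Let $Q(f)=Q(g)=1$ and $f\ge\lambda g$ with $\lambda>0$. We show that $f\ge g$.

We have $Q(f-tg)=t^2-2st+1$ for some real $s$. This polynomial is nonpositive at $\lambda$, so its roots are positive with product one. The closed interval $I$ between them therefore contains both $\lambda$ and $1$. For $t\in I$, the function $f-tg$ has constant sign on $\mathcal X$. If it vanishes identically for some $t\in I$, then $t=1$ and $f=g$. Otherwise its value at the center is nonzero throughout $I$, and so is positive, as it is at $t=\lambda$. Hence $f\ge g$.

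(c) We extend a classifier satisfying (1) to the larger order, one class at a time, and then apply (a). It suffices to interpolate between two nonempty finite families of cuts $\mathcal G$ and $\mathcal F$, where each $g\in\mathcal G$ is nested in each $f\in\mathcal F$. In all other cases a constant $\pm1$ serves.

The set of vertices where some $g$ is positive and the set where some $f$ is negative are nonempty and disjoint. One of them is therefore a single vertex $v$. Suppose it is the first; the other case follows by negating all functions. Scale all functions to equal $1$ at $v$. Then $f\ge\lambda g$ forces $\lambda\le1$. At the other two vertices $g\le0$, so $f\ge\lambda g\ge g$ there. The affine function whose vertex values are $\max_{g\in\mathcal G}g$ is the required interpolant. ∎

For necessity, define an *obstruction* to be four cuts placed at the corners of an abstract square, such that:

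- along each side, one cut is nested in the other;
- each side, with cuts $\phi,\phi'$, has a positive ratio such that, for $c,c'>0$, the function $c\phi-c'\phi'$ can have constant sign on $\mathcal X$ only if $c'/c$ equals that ratio;
- the product of these ratios around the square is not $1$.

An obstruction is of *diamond type* or *bowtie type* according to the directions of nesting.

**Lemma 2.** *A planar convex body that is not an ellipse has an obstruction of diamond type. If it is not a triangle either, it also has one of bowtie type.*

**Proof.** Call a boundary point *regular* if it has a unique supporting line. All but countably many boundary points are regular. Give points a third coordinate $1$ and directions a third coordinate $0$. For regular $a$, let $\tau_a$ be the counterclockwise unit tangent, and put $\ell_a(x)=\det(a,\tau_a,x)$, which is nonnegative on $\mathcal X$.

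A chord between regular points $a,b$ is *proper* if it meets the interior. This is equivalent to $\ell_a(b)>0$, and also to $\ell_b(a)>0$. A proper chord gives the cut $\phi_{ab}(x)=\det(a,x,b)$, which is positive on the counterclockwise arc from $a$ to $b$.

*Step 1: the product of ratios.* The derivative of $\phi_{ab}$ in direction $\tau_a$ is $\ell_a(b)$, and in direction $\tau_b$ it is $-\ell_b(a)$. An affine function of constant sign on $\mathcal X$ that vanishes at a regular point has zero derivative along the tangent there. Hence, if $c\phi_{ab}-c'\phi_{ab'}$ has constant sign, then $c\,\ell_a(b)=c'\ell_a(b')$. Likewise, if $c\phi_{ab}-c'\phi_{a'b}$ has constant sign, then $c\,\ell_b(a)=c'\ell_b(a')$.

Fix a proper chord $aa'$. Call a regular point $b$ *good* if $ab$ and $a'b$ are proper, and put

$$\rho(b)=\frac{\ell_a(b)\,\ell_b(a')}{\ell_{a'}(b)\,\ell_b(a)} .$$

For distinct good points $b,b'$, place $\phi_{ab},\phi_{ab'},\phi_{a'b'},\phi_{a'b}$ around the square. Adjacent cuts have arcs with a common initial or final point, so they are nested. The product of ratios is $\rho(b)/\rho(b')$. The nesting is of diamond type when $b,b'$ lie on the same arc between $a$ and $a'$, and of bowtie type when they lie on opposite arcs.

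If there is no diamond obstruction, then $\rho$ is constant on the good points of each arc. If there is no bowtie obstruction, the same holds whenever both arcs contain good points. We show that the first hypothesis, or the second for a body that is not a triangle, forces an ellipse.

*Step 2: arcs on which $\rho$ is constant.* Let $\Gamma$ be an open arc between $a$ and $a'$ that contains good points, with $\rho$ constant on them. Put $U=\ell_a$, $V=\ell_{a'}$ and $W=\pm\phi_{aa'}$, with $W>0$ on $\Gamma$. These form a basis of the affine functions. Let $\Gamma'$ be the nonempty open subarc where $U,V>0$, and set $s=U/W$ and $t=V/W$.

At a regular $b\in\Gamma'$, write $\ell_b=\alpha U+\beta V+\gamma W$. Then $\ell_b(a')=\alpha U(a')$ and $\ell_b(a)=\beta V(a)$, so

$$\rho(b)=\frac{\alpha s}{\beta t}\cdot\frac{U(a')}{V(a)} .$$

Thus $\alpha s/(\beta t)$ equals a constant $\kappa>0$. The function $\ell_b/W=\alpha s+\beta t+\gamma$ is minimized along $\Gamma'$ at $b$, so $\alpha\,ds+\beta\,dt=0$ there. The locally Lipschitz function $\kappa\log s+\log t$ therefore has zero derivative almost everywhere. It follows that

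$$U^\kappa V=c\,W^{1+\kappa}\tag{4}$$

on $\Gamma'$, for some $c>0$. At the endpoints of $\Gamma'$ we have $UV=0$, hence $W=0$, and so $\Gamma'=\Gamma$. As a projective image of part of the curve $s^\kappa t=c$, the arc $\Gamma$ is analytic with nonzero curvature.

*Step 3: conclusion.* Choose three extreme points of $\mathcal X$ in the diamond case, and four in the bowtie case. Choose a regular point in each open arc between consecutive ones. All chords between the chosen regular points are proper, since a boundary segment contains no extreme point in its relative interior. In the bowtie case take $a,a'$ to be opposite ones. Steps 1 and 2 then give an analytic boundary arc $\Gamma$ with nonzero curvature.

Now take a new pair $a,a'$ inside $\Gamma$. Both arcs between them contain good points, so (4) holds, with new constants, on the arc that is not contained in $\Gamma$. At distance $d\to0$ from $a$ we have $U\asymp d^2$, $W\asymp d$ and $V\asymp1$. Hence $2\kappa=1+\kappa$, and this arc lies on the nondegenerate conic $UV=cW^2$.

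Two choices of $a,a'$ that bound disjoint closed subarcs of $\Gamma$ give two conics which share an arc and together cover the boundary. The conics coincide, so $\mathcal X$ is an ellipse. ∎

**Lemma 3.** *If $p\ge3$ and $\mathcal X$ is not an ellipsoid, it has obstructions of both types.*

**Proof.** Obstructions on a planar projection pull back to $\mathcal X$. By Lemma 2, it suffices to find an orthogonal planar projection that is neither an ellipse nor a triangle. The planes giving ellipses and those giving triangles form disjoint closed subsets of the connected Grassmannian. If they covered it, all projections would be of one kind.

Suppose all are ellipses. On every plane, the odd part of the support function is linear and the square of the even part is a quadratic form. The odd part is then linear on $\mathbb R^p$, and the square of the even part is quadratic by the parallelogram law. So $\mathcal X$ is an ellipsoid, a contradiction.

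Suppose all are triangles, and consider the planes $\theta^\perp$ in a fixed three-dimensional subspace. The vertices of the projections form a three-sheeted covering of the sphere of unit vectors $\theta$. This covering is trivial, so a vertex can be chosen continuously. Subtracting the triangle's centroid gives a nowhere vanishing tangent field on the two-sphere, which is impossible. ∎

**Lemma 4.** *Assign to each class one cut of an obstruction, so that (1) holds. Suppose there is a closed walk through successively comparable classes whose image stays put or moves along a side at each step, and has nonzero winding number around the square. Then $(H,\mathcal X)$ is not lossless.*

**Proof.** Suppose positive factors $c_j$ achieve (2). Comparable classes carrying the same cut have equal factors, and along a side the ratio of factors is prescribed. The product of successive ratios along the walk is $1$. It is also a nonzero power of a positive number different from $1$, a contradiction. ∎

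The winding number equals the signed number of crossings of any one side.

**Proof of Theorem 1, necessity.** First let $\mathcal X$ be neither an ellipsoid nor a triangle, and let the diagram have a cycle. Obstructions of both types exist by Lemmas 2 and 3.

*Case 1: some interval $\{i:j\preceq i\preceq k\}$ is not a chain.* Choose incomparable $l,l'$ in it. The map $i\mapsto(I(i\succeq l),I(i\succeq l'))$ into the diamond preserves order. It takes the walk $j,l,k,l',j$ once around the square, and Lemma 4 applies.

*Case 2: every interval is a chain.* Take an edge $u\prec v$ on a cycle of the diagram, and put $A={\downarrow}u$ and $B={\uparrow}v$. Then:

(∗) every class lying between a member of $A$ and a member of $B$ is in $A\cup B$, and $uv$ is the only edge from $A$ to $B$.

Indeed, the interval in question is a chain in which $u$ and $v$ are consecutive.

Let $B'={\uparrow}A\setminus(A\cup B)$, and let $A'$ be the complement of ${\uparrow}A$. The sets $A,A'$ are closed downward. The sets $B,B'$ are closed upward, the latter by (∗). Assign the two lower cuts of a bowtie obstruction to $A,A'$, and the two upper cuts to $B,B'$. Then (1) holds. By (∗), the cycle crosses the side $AB$ exactly once, and Lemma 4 applies.

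Now let $\mathcal X$ be a triangle, and suppose that (c) fails. Let $\hat H$ consist of the nonempty intersections of one or more of the sets ${\downarrow}k$, ordered by inclusion. This is the Dedekind–MacNeille completion with any added top or bottom removed. It contains $H$ through $k\mapsto{\downarrow}k$, so its diagram has a cycle. Each of its elements lies above one member of $H$ and below another. We use a diamond obstruction in both of the following cases.

*Case 1′: some interval of $\hat H$ contains incomparable elements $s,s'$.* Enlarge the interval so that its ends $j\prec k$ belong to $H$. By the definition of $\hat H$, there are $l,m,l',m'\in H$ with

$$l\preceq s\preceq m,\qquad l'\preceq s'\preceq m',\qquad l\not\preceq m',\qquad l'\not\preceq m .$$

The map of Case 1 sends the walk $j,m,l,k,l',m',j$ to $00,10,10,11,01,01,00$. Lemma 4 applies.

*Case 2′: every interval of $\hat H$ is a chain.* Define $u,v,A,B$ in $\hat H$ as in Case 2, and put $D={\downarrow}B\setminus A$. The map $i\mapsto(I(i\in{\uparrow}D),I(i\notin{\downarrow}B))$ preserves order. The preimage of $00$ is $A$, and that of $10$ is $D\supset B$.

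Suppose $i$ lies above both $a\in A$ and $d\in D$. Choose $b\in B$ above $d$. The element $i\cap b$ of $\hat H$ lies between $a$ and $b$. It lies above $d$, so it is not in $A$. By (∗) it is in $B$, and hence so is $i$.

It follows that no comparable pair is mapped to $00$ and $11$, and that $uv$ is the only edge mapped onto the side from $00$ to $10$. The cycle therefore winds once, and every chain is mapped into a single side. Replace each local minimum of the cycle by a member of $H$ below it, and each local maximum by a member of $H$ above it, and omit the intermediate elements. This gives a closed walk in $H$ with the same winding number, and Lemma 4 applies. ∎

**Proof of Corollary 1.** By Theorem 1, some $\mathbf f$ satisfies (1) but has cuts that cannot be rescaled to satisfy (2). Suppose that $GE(\mathbf g^{(\nu)})\to0$, where $\mathbf g^{(\nu)}$ satisfies (2) on convex sets $\mathcal X_\nu\to\mathcal X$. Each interior point of $\mathcal X$ eventually lies in $\mathcal X_\nu$, where the top-down rule changes nothing. We may therefore ignore that rule.

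For each cut $f_j$ and large $\nu$, write $g_j^{(\nu)}=c_j^{(\nu)}\tilde g_j^{(\nu)}$, where $c_j^{(\nu)}>0$ and $\tilde g_j^{(\nu)}$ has the same coefficient norm as $f_j$. Any limit point of $\tilde g_j^{(\nu)}$ has the sign of $f_j$ almost everywhere, so $\tilde g_j^{(\nu)}\to f_j$.

For cuts with $j\prec k$, evaluate (2) at an interior point where $f_j>0$, and at one where $f_k<0$. This bounds $c_j^{(\nu)}/c_k^{(\nu)}$ away from infinity and from zero. Normalize one factor to be $1$ in each connected component of comparable cuts, and pass to a convergent subsequence. The limiting factors are positive and achieve (2), a contradiction. ∎

## Appendix B: Proof of Theorem 2

(a) Replace the functions that are not cuts of $\mathcal X$ by $\pm1$. The classes whose functions are positive throughout $Z$ form an upward closed set. By Lemma 1, those whose functions are negative throughout $Z$ form a downward closed set. Once the other classes have been scaled, these two sets can be given successively larger factors, working upward and downward respectively, so that (2) holds on $Z$ for every pair involving them.

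It remains to consider cuts $f,g$ that each vanish somewhere on $Z$, with $g$ nested in $f$. We show that $g/N(g)\le f/N(f)$ on $Z$, with $N$ as in (3). Since $N$ is positively homogeneous, Lemma 1 lets us assume that $h=f-g\ge0$ on $\mathcal X$. We may also assume $h\not\equiv0$.

Let $z_0$ and $z_1$ minimize and maximize $h$ on $Z$, and put $\eta=h(z_0)$. The point $z_0+\frac12(z_0-z_1)$ lies in $\mathcal X$, so $h(z_1)\le3\eta$. Thus $0<\eta\le h\le3\eta$ on $Z$.

For $s\in[0,1]$, put $g_s=g+sh$, $M(s)=\max_Zg_s$ and $m(s)=-\min_Zg_s$. Both $M$ and $m$ are Lipschitz and positive on $(0,1)$, and $M'$ and $-m'$ lie in $[\eta,3\eta]$ almost everywhere. The logarithmic derivative of $N(g_s)$ is

$$\omega=\frac{M'/\sqrt M+m'/\sqrt m}{\sqrt M+\sqrt m}.$$

With $\sigma=\sqrt{M/m}$,

$$\omega M\le\eta\,\frac{\sigma(3-\sigma)}{1+\sigma}=\eta-\eta\,\frac{(1-\sigma)^2}{1+\sigma}\le\eta .$$

Exchanging the roles of $M$ and $m$ gives $-\omega m\le\eta$. Since $-m\le g_s\le M$ on $Z$, we have $\omega g_s\le\eta\le h$ there. Hence, for almost every $s$,

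$$\frac{d}{ds}\,\frac{g_s}{N(g_s)}=\frac{h-\omega g_s}{N(g_s)}\ge0\quad\text{on }Z .$$

The quotient is locally Lipschitz on $(0,1)$ and continuous on $[0,1]$, which proves the claim.

(b) For $i=0,\dots,p$ and small $\epsilon>0$, define the cuts

$$f_i(x)=\sum_{l=1}^px_l+\epsilon\sum_{l\le i}x_l+r\epsilon\,I(i\text{ odd}).$$

Since $f_p=(1+\epsilon)f_0$, we identify class $0$ with class $p$. Make each odd $i$ a parent of $i-1$ and $i+1$. For odd $i$ we have $f_i-f_{i-1}=\epsilon(r+x_i)$ and $f_i-f_{i+1}=\epsilon(r-x_{i+1})$, so (1) holds on $[-r,r]^p$.

Suppose that the $c_if_i$ satisfy (2) on $Z$, where $c_0=(1+\epsilon)c_p$. For odd $i$, evaluate at the point with $x_i=-1$ and all other coordinates $1$. For even $i$, use $x_i=1$ and all other coordinates $-1$. At that point $f_{i-1}$ and $f_i$ are both positive in the first case and both negative in the second. In both cases $|f_i|=|f_{i-1}|+(r-1)\epsilon$ and $|f_{i-1}|\ge p-2-r\epsilon$, and (2) reads $c_{i-1}|f_{i-1}|\le c_i|f_i|$. Multiplying over $i=1,\dots,p$ gives

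$$1+\epsilon=\frac{c_0}{c_p}\le\Big(1+\frac{(r-1)\epsilon}{p-2-r\epsilon}\Big)^p .$$

This is false for small $\epsilon$, because $(r-1)p<p-2$. Finally, $\mathcal X=Z+\frac{r-1}2(Z-Z)$, and $\frac{r-1}{2}$ can be any number in $[0,\frac12-\frac1p)$. ∎

## Appendix C: Proof of Theorem 3

For a forest, the rescaling in Theorem 1(a) shows that $\mathrm{FIT}(H)$ is equivalent to feasibility of the linear system $y_{ij}f_j(x_i)\ge1$ and $f_j(x_i)\le f_k(x_i)$ for $j\prec k$.

For hardness, we need a version with strict inequalities of the known fact that one nonconvex quadratic makes linear programming NP-hard (Pardalos and Vavasis, 1991; Matsui, 1996). We include a proof, which uses the cube of Klee and Minty (1972).

**Lemma 5.** *Given a rational matrix $R$, it is NP-hard to decide whether some vector $u>0$ satisfies $Ru>0$ and $u_1u_2<u_3^2$.*

**Proof.** Take a 3-SAT formula with $q$ variables. Put $\theta=1/10$ and $z_{q+1}=0$, and require $\theta z_{i+1}<z_i<1-\theta z_{i+1}$ for $i=1,\dots,q$. Give the two literals of variable $i$ the values $z_i$ and $1-z_i$, and require the values in each clause to sum to more than $0.7$.

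Let $D_i=(z_i-\theta z_{i+1})(1-\theta z_{i+1}-z_i)>0$. Its quadratic part is $\theta^2z_{i+1}^2-z_i^2$. Hence $\sum_i\theta^{2i-2}D_i=\Lambda(z)-z_1^2$ for a linear form $\Lambda$. Require finally that this sum be less than $\theta^{2q}$.

In any solution $D_i<\theta^2$, so $z_i<0.2$ or $z_i>0.8$, and rounding satisfies every clause. Conversely, given a satisfying assignment, choose $z_q,\dots,z_1$ in turn close enough to the appropriate ends of their intervals. This gives a solution.

The last requirement says that some $y>0$ satisfies $\Lambda(z)-\theta^{2q}<y<z_1^2$. Homogenize with a positive variable $z_0$, and take $(u_1,u_2,u_3)=(y,z_0,z_1)$. ∎

Fix a cycle $j_0,j_1,\dots,j_L=j_0$ in the diagram. The reduction stores $u$ in the function $f_{j_0}$, and uses the cycle to compare $u_1/u_3$ with $u_3/u_2$. The domain is a standard simplex, all of whose vertices are sample points. An affine function is thus an arbitrary list of vertex values.

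*Vertices.* Each vertex has one or two *active* classes.

- A *private vertex* for $j$ has active class $j$, with a label of our choice. The ancestors of $j$ have label $+1$, and the remaining classes have label $-1$.
- Each edge $e$ of the cycle, with ends $j\prec k$, has two vertices $v_e^+$ and $v_e^-$, at which $j$ and $k$ are active. At $v_e^+$ the label is $+1$ exactly on ${\uparrow}j$. At $v_e^-$ it is $-1$ exactly on ${\downarrow}k$.

At every vertex the positive classes form an upward closed set. No inactive positive class lies below an active class, and no inactive negative class lies above one. This gives the following extension property.

(E) Fix a multiplier $\lambda_e>0$ for every edge of the diagram. At a vertex, fix active values with the correct signs, satisfying $f_k\ge\lambda_ef_j$ if there are two. Then the inactive values can be chosen, with correct signs and arbitrarily large moduli, so that $f_k\ge\lambda_ef_j$ holds at that vertex for every edge $e$ with ends $j\prec k$.

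To see this, choose the positive inactive values in increasing order of the hierarchy and the negative ones in decreasing order, each large enough in modulus.

*Linear inequalities.* We can impose any strict homogeneous linear inequality on the values of $f_j$ at vertices where $j$ is active.

First consider $\sigma\sum_v\alpha_vf_j(v)>0$, with $\sigma=\pm1$ and all $\alpha_v\ge0$. Create an *auxiliary* private vertex $v^*$ for $j$, with label $-\sigma$. Add the sample point proportional to $v^*+\sum_v\alpha_vv$, labeled as $v^*$ except that class $j$ has label $\sigma$. Fitting both points forces the inequality. Conversely, if the inequality holds, both points are fitted by taking $|f_j(v^*)|$ small and the inactive values at $v^*$ large.

Next consider $\sum_v\alpha_vf_j(v)>0$ with coefficients of either sign. For each $\alpha_v<0$, create a private *mirror* vertex $\bar v$ whose label for $j$ is opposite to that of $v$. Impose $f_j(v)+f_j(\bar v)<0$, and replace $\alpha_vf_j(v)$ by $|\alpha_v|f_j(\bar v)$. The new inequalities are of the first kind, and they imply the original one. If the original holds, they are met by taking $f_j(\bar v)$ slightly below $-f_j(v)$.

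*The cycle.* Let $e$ join $j_{i-1}$ and $j_i$. Put $(a_i,b_i)=(v_e^+,v_e^-)$ if $j_i$ is the parent, and $(a_i,b_i)=(v_e^-,v_e^+)$ otherwise. For values with the correct signs, some $\lambda_e>0$ is valid at both of these vertices if and only if

$$\frac{|f_{j_{i-1}}(a_i)|}{|f_{j_{i-1}}(b_i)|}\le\frac{|f_{j_i}(a_i)|}{|f_{j_i}(b_i)|}.\tag{5}$$

Let the coordinates of $u$ be the values of $f_{j_0}$ at new private vertices with label $+1$. The labels fix all signs, so the following inequalities are linear, and we impose them:

$$Ru>0,\qquad u_1<|f_{j_0}(a_1)|,\qquad u_3>|f_{j_0}(b_1)|,\qquad |f_{j_0}(a_L)|<u_3,\qquad |f_{j_0}(b_L)|>u_2,$$

$$|f_{j_i}(a_i)|<|f_{j_i}(a_{i+1})|,\qquad |f_{j_i}(b_i)|>|f_{j_i}(b_{i+1})|\qquad(1\le i<L).$$

The resulting sample has size polynomial in that of $R$.

Suppose that a classifier fits the sample and satisfies (1). The functions on the cycle are cuts, so Lemma 1 gives (5) for each $i$. Chaining the inequalities around the cycle yields $u_1/u_3<u_3/u_2$. Thus $u$ solves the instance of Lemma 5.

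Conversely, let $u$ solve that instance. Choose numbers $u_1/u_3<t_1<\dots<t_L<u_3/u_2$. Choose the active values at the edge vertices so that both sides of (5) equal $t_i$. Each pair of values can be scaled separately, and since consecutive ratios increase strictly, the scales can be chosen to satisfy all the imposed inequalities.

Take the multipliers given by (5) on the cycle, and $\lambda_e=1$ elsewhere. Choose the active values at the mirror vertices, and apply (E) at every vertex that is not auxiliary. Finally, apply (E) at the auxiliary vertices, with small active and large inactive values. The classifier fits the sample. For every edge, $f_k\ge\lambda_ef_j$ holds at all vertices and hence on the simplex, so (1) holds. ∎

## References

Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, **36**, 929–965.

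Bondell, H., Reich, B. and Wang, H. (2010). Noncrossing quantile regression curve estimation. *Biometrika*, **97**, 825–838.

Giunchiglia, E. and Lukasiewicz, T. (2020). Coherent hierarchical multi-label classification networks. *Advances in Neural Information Processing Systems*, **33**. arXiv:2010.10151.

Klee, V. and Minty, G. (1972). How good is the simplex algorithm? In *Inequalities III*, 159–175. Academic Press.

Matsui, T. (1996). NP-hardness of linear multiplicative programming and related problems. *J. Global Optimization*, **9**, 113–119.

Pardalos, P. and Vavasis, S. (1991). Quadratic programming with one negative eigenvalue is NP-hard. *J. Global Optimization*, **1**, 15–22.

Pólik, I. and Terlaky, T. (2007). A survey of the S-lemma. *SIAM Review*, **49**, 371–418.

Qiao, X. (2015). Noncrossing ordinal classification. arXiv:1505.03442.

Ratcliffe, J. (2006). *Foundations of Hyperbolic Manifolds*, 2nd ed. Springer.

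Segre, B. (1955). Ovals in a finite projective plane. *Canad. J. Math.*, **7**, 414–416.

Wang, J., Shen, X. and Pan, W. (2009). On large margin hierarchical classification with multiple paths. *J. Amer. Statist. Assoc.*, **104**, 1213–1223.
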